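# The number of major cycles in restricted simplicial decomposition with a moving box

Claude

*Autonomous unpublished manuscript*

The restricted simplicial decomposition algorithm of Ventura and Hearn generates its columns in a box of radius $\mu$ whose center follows the iterates. Their finite convergence theorem gives no bound on the number of major cycles. We determine this number for linearly constrained problems with a feasible region of diameter $D$, a smooth strongly convex objective with condition number $\kappa$, and a suitably bounded initial error. For a fixed odd dimension $n\ge5$, a fixed number $m\ge 2n$ of constraints, and room for $n+1$ columns, the worst case is of exact order $\sqrt\kappa\,D/\mu$ when $D/\mu$ and $\kappa/(D/\mu)^2$ exceed a constant. If the solution is not unique, the algorithm can run forever on a smooth convex function over a cube in $\mathbb R^5$, whatever the restriction parameter. A different rule for moving the center gives termination in $O(1+D/\mu)$ cycles for every pseudoconvex objective, again for fixed $n$ and $m$ and with room for $n+1$ columns.

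## 1. Introduction

Simplicial decomposition (von Hohenbalken, 1977) and its restricted form RSD (Hearn, Lawphongpanich and Ventura, 1985, 1987) minimize a pseudoconvex function over a polytope by alternating a linear subproblem with a master problem on a simplex. When enough columns may be retained, they terminate for a combinatorial reason: the columns are vertices of the polytope, and no simplex is used twice. The resulting bound does not involve the objective, and the solution need not be unique.

Ventura and Hearn (1993) carried the strategy over to convex constraints. Their algorithm, RSDCC, takes its columns from the subproblem of Topkis and Veinott (1967), in which a box of radius $\mu$ bounds the direction. The box is recentered at the current iterate whenever that iterate is more than $\mu/2$ from the center. They prove finite convergence when the solution is unique, no nonlinear constraint is binding there, $\mu$ is small, and the restriction parameter $r$ is large enough. The proof waits until the iterates are so close to the solution that the box stops moving. It does not say how long this takes.

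This paper asks whether the finiteness of RSDCC is combinatorial, like that of RSD, and how many major cycles it can require. We treat linear constraints, the case to which the finiteness proof reduces. Let $D$ be the diameter of the feasible region, and let $\kappa$ be the condition number of a smooth strongly convex objective.

Section 3 shows that RSDCC with $r\ge n+1$ finds the exact solution in $O(\sqrt\kappa\,D/\mu)$ cycles, plus a term logarithmic in the initial error. The constant depends on the dimension $n$ and the number of constraints. Section 4 shows that $\sqrt\kappa\,D/\mu$ cycles can be needed, for every $r$, in each odd dimension $n\ge5$, provided $D/\mu$ and $\kappa/(D/\mu)^2$ are large. The iterates follow a helix of width about $\mu$ that advances only about $\mu/\sqrt\kappa$ per turn. If the advance is made summable, the algorithm never terminates, so the uniqueness assumption of Ventura and Hearn cannot be dropped. Section 5 gives a recentering rule that restores a bound independent of the objective.

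Methods based on exact line searches are known to have nonconvergent iterates on some smooth convex functions (Gonzaga, 2000; Bolte and Pauwels, 2022; Bolte, Combettes and Pauwels, 2024). Those examples do not involve a master problem on a simplex, which is the device intended to prevent such behavior. Finite bounds are known for methods that solve the problem over a region completely before moving it. This idea goes back to the Boxstep method of Marsten, Hogan and Blankenship (1975). For Euclidean balls the number of moves is $O(1+(D/\mu)^2)$ (Gruntkowska, Li, Rane and Richtárik, 2025), and $O(1+D/\mu)$ in fixed dimension (Richtárik and Li, 2026). RSDCC moves its box without solving the problem in it, and our lower bound shows that no such estimate holds for it. We know of no earlier bound on its number of major cycles.

## 2. Problem formulation and the RSDCC algorithm

The problem is

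$$\min\{f(x): x\in S\},\qquad S=\{x\in\mathbb R^n: Ax\le b\},\tag{2.1}$$

where $A$ has $m$ rows. Inner products are written by concatenation, $\|\cdot\|$ is the Euclidean norm, $\mathrm H(W)$ is the convex hull of $W$, and $B(\bar x)=\{w:\|w-\bar x\|_\infty\le\mu\}$. The optimal value is $f^*$. The following assumption is in force throughout.

**Assumption 2.1.** $S$ is nonempty with Euclidean diameter at most $D$, and $f$ is continuously differentiable and pseudoconvex.

When all constraints are linear, the subproblem of RSDCC amounts to minimizing the linearized objective over $S\cap B(\bar x)$, and the full step to its solution is feasible. The algorithm then reads as follows, with $W^k=W_s^k\cup W_x^k$.

**RSDCC Algorithm.**

*Step 0.* Choose $x^0\in S$, an integer $r\ge1$ and $\mu>0$. Set $\bar x=x^0$, $W^0_x=\{x^0\}$, $W_s^0=\emptyset$ and $k=0$.

*Step 1 (subproblem).* Find a vertex $y^k$ of $S\cap B(\bar x)$ that minimizes $\nabla f(x^k)y$. Stop if $\nabla f(x^k)(y^k-x^k)\ge0$. Otherwise:

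(i) If $|W_s^k|<r$, add $y^k$ to $W^k_s$ to obtain $W_s^{k+1}$, and set $W_x^{k+1}=W_x^k$.

(ii) If $|W_s^k|=r$, obtain $W_s^{k+1}$ by exchanging for $y^k$ an element of $W_s^k$ with least weight in $x^k$, and set $W_x^{k+1}=\{x^k\}$.

*Step 2 (master problem).* Let $x^{k+1}$ minimize $f$ over $\mathrm H(W^{k+1})$. Delete the columns that have weight zero in $x^{k+1}$.

*Step 3.* If $\|x^{k+1}-\bar x\|_\infty>\frac12\mu$, set $\bar x=x^{k+1}$. Increase $k$ by 1 and return to Step 1.

A *major cycle* is an iteration that reaches Step 2. A *move* is a change of $\bar x$, and a *phase* is a maximal run of cycles between moves. In both cases of Step 1 the feasible set of the master problem contains the segment $[x^k,y^k]$.

The next two lemmas are the classical arguments for simplicial decomposition, in a form that also covers Section 5.

**Lemma 2.1.** *Suppose that at Step 1*

$$\text{some } w\in S \text{ satisfies } \|w-\bar x\|_\infty\le\tfrac12\mu \text{ and } \nabla f(x^k)(w-x^k)\le0.\tag{2.2}$$

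*If $x^k$ is optimal, the algorithm stops. Otherwise it continues, and $f(x^{k+1})<f(x^k)$.*

**Proof.** The first claim is the first-order optimality condition. If $x^k$ is not optimal and $x^*$ is, pseudoconvexity gives $\nabla f(x^k)(x^*-x^k)<0$. For small $t>0$ the point $w'=w+t(x^*-w)$ lies in $S\cap B(\bar x)$, and $\nabla f(x^k)(w'-x^k)<0$. Hence $y^k-x^k$ is a descent direction. □

Step 3 guarantees (2.2) with $w=x^k$. Define

$$P=\left[\,n+\binom{m+2n}{n}\right]^{n+1}.$$

**Lemma 2.2.** *If $r\ge n+1$, every phase has at most $P$ cycles.*

**Proof.** Suppose that $W^k$ is affinely independent after the deletions of Step 2, as $W^0$ is. The point $x^k$ minimizes $f$ over $\mathrm H(W^k)$ and lies in its relative interior, so $\nabla f(x^k)(w-x^k)=0$ for all $w\in W^k$. If the algorithm does not stop, then $\nabla f(x^k)(y^k-x^k)<0$. It follows that $|W^k|\le n$, that case (i) applies, and that $W^k\cup\{y^k\}$ is affinely independent. This completes an induction.

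Every column used in a phase is therefore one of at most $n$ columns present at its start, or one of at most $\binom{m+2n}{n}$ vertices of $S\cap B(\bar x)$. Each cycle ends with a set of at most $n+1$ of these columns. The sets are distinct, because the minimum of $f$ over their hulls strictly decreases. □

## 3. Upper bounds

This section requires one more assumption.

**Assumption 3.1.** On $S$, the function $f$ is $\sigma$-strongly convex and $\nabla f$ is $L$-Lipschitz. Moreover, $\mu\le D$.

Write $\kappa=L/\sigma$, $\rho=D/\mu$ and $\Delta_k=f(x^k)-f^*$, and let

$$k_0=\left\lceil 4\rho\ln\left(1+\frac{\Delta_0}{L\mu D}\right)\right\rceil.$$

The first estimate below is that of Frank and Wolfe (1956), adapted to the box. It is then combined with the lengths of the steps, much as in path-length bounds for gradient methods (Gupta, Balakrishnan and Ramdas, 2021).

**Lemma 3.1.** *Under Assumption 3.1, for every $r\ge1$ and as long as the iterates are defined,*

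$$\Delta_{k_0+t}\le \frac{18nLD^2}{t}\quad(t\ge1),\tag{3.1}$$

$$\Delta_k-\Delta_{k+1}\ge\tfrac12\sigma\|x^{k+1}-x^k\|^2\quad(k\ge0).\tag{3.2}$$

**Proof.** Inequality (3.2) holds because $x^{k+1}$ minimizes $f$ over a convex set containing $x^k$.

For (3.1), put $\tau_0=1/(2\rho)$ and $M=9nLD^2$. Since $\|x^k-\bar x\|_\infty\le\frac12\mu$, the point $x^k+\tau_0(x^*-x^k)$ lies in $S\cap B(\bar x)$, where $x^*$ is the solution. Hence $\nabla f(x^k)(y^k-x^k)\le-\tau_0\Delta_k$. Also $\|y^k-x^k\|\le\frac32\mu\sqrt n$. Comparing $x^{k+1}$ with $x^k+(\tau/\tau_0)(y^k-x^k)$ gives

$$\Delta_{k+1}\le(1-\tau)\Delta_k+\tfrac12M\tau^2\qquad\text{for }0\le\tau\le\tau_0.$$

While $\Delta_k\ge\tau_0M$, the choice $\tau=\tau_0$ yields $\Delta_{k+1}\le(1-\frac12\tau_0)\Delta_k$. Since $L\mu D\le\tau_0M$, it follows that $\Delta_{k_0}\le\tau_0M$. From then on the choice $\tau=\Delta_k/M$ yields $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(2M)$. Thus $1/\Delta_k$ grows by at least $1/(2M)$ in each cycle. □

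**Theorem 3.1.** *Under Assumption 3.1, RSDCC with $r\ge n+1$ stops at the solution after at most*

$$k_0+27P\sqrt{n\kappa}\,\rho$$

*major cycles.*

**Proof.** A phase that ends in a move starts at $\bar x$ and ends more than $\frac12\mu$ away from it. It has at most $P$ cycles. By (3.2) and the Cauchy–Schwarz inequality, it reduces $f$ by at least $\sigma\mu^2/(8P)$.

Let $t=\lceil12P\sqrt{n\kappa}\,\rho\rceil$. By (3.1), the number of such phases that start at iteration $k_0+t$ or later is at most

$$\frac{18nLD^2}{t}\cdot\frac{8P}{\sigma\mu^2}\le12\sqrt{n\kappa}\,\rho .$$

Any other cycle from iteration $k_0+t$ on belongs to the phase then in progress or to the last phase. The total is at most $k_0+t+12P\sqrt{n\kappa}\,\rho+2P$, which is within the stated bound. The last iterate is optimal by Lemma 2.1. □

For smaller $r$ a phase may be infinite. The number of moves still satisfies almost the same bound, and the factor $P$ disappears.

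**Theorem 3.2.** *Under Assumption 3.1, for every $r\ge1$, RSDCC makes at most*

$$k_0+2+12J\sqrt{n\kappa}\,\rho$$

*moves, where $J=\lceil\log_2(576\,n\kappa\rho^2)\rceil$.*

**Proof.** By (3.1) and (3.2), the squared lengths of the $s$ steps from $x^{k_0+s}$ to $x^{k_0+2s}$ sum to at most $36n\kappa D^2/s$. Their lengths therefore sum to at most $6\sqrt{n\kappa}\,D$. Taking $s=1,2,\dots,2^{J-1}$ shows that the path from $x^{k_0+1}$ to $x^{k_0+2^J}$ has length at most $6J\sqrt{n\kappa}\,D$. Consecutive centers are more than $\frac12\mu$ apart, so at most $1+12J\sqrt{n\kappa}\,\rho$ of the iterates on this path become centers.

For $k\ge k_0+2^J$ we have $\Delta_k\le\sigma\mu^2/32$, and hence $\|x^k-x^*\|\le\frac14\mu$. At most one of these iterates becomes a center. At most $k_0$ moves occur before $x^{k_0+1}$ is generated. □

## 4. Lower bounds

We first describe a helix that RSDCC follows for every $r$, and then construct objectives with the required gradients along it.

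Let $n\ge5$ be odd, and take $\mu=1$. Put $\nu=n-1$ and $\alpha=1-2/\nu\ge\frac12$. Denote the first $\nu$ unit vectors by $e_j$, with $j$ read modulo $\nu$, their sum by $e$, and the last unit vector by $e_*$. The vectors

$$u_j=e+(-1)^je_*,\qquad v_j=2e_j-u_j$$

have all their entries equal to $\pm1$. Given numbers $0<\delta_j\le1/(2\nu^2)$, define

$$x^0=0,\qquad x^{2j+1}=x^{2j}+(\alpha+\delta_j)u_j,\qquad x^{2j+2}=x^{2j+1}+v_j.\tag{4.1}$$

Let $\hat x^k$ be the sequence obtained from (4.1) with all $\delta_j=0$. Then

$$\hat x^{2j+2}-\hat x^{2j}=2e_j-\tfrac2\nu u_j.\tag{4.2}$$

Any $\nu$ consecutive $u_j$ sum to $\nu e$, so $\hat x^k$ is a closed loop with period $2\nu$.

For $k\ge0$, let $j\ge-1$ be the integer with $k\in\{2j+1,2j+2\}$. Put $\zeta_j=\frac18\delta_{j+1}$ and

$$h^k=(-1)^je_*+\sum_{i=0}^{\nu-1}c_i\,e_{j+i},$$

with the following coefficients, which sum to $-1$ in each row.

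| | $c_0$ | $c_1$ | $c_2,\dots,c_{\nu-1}$ |
|---|---|---|---|
| $k=2j+1$ | $-\nu$ | $1$ | $1$ |
| $k=2j+2$ | $-\zeta_j$ | $-1+(\nu-2)/\nu^2+\zeta_j$ | $-1/\nu^2$ |

We say that $l$ is *close to* $k$ if, modulo $2\nu$, either $l\equiv k$, or $l\equiv k-1$, or $k$ is even and $l\equiv k-2$.

**Lemma 4.1.** *For $k\in\{2j+1,2j+2\}$ the following hold.*

(i) *The entries of $h^k$ are nonzero. Their signs are those of $-v_j$ if $k$ is odd, and those of $-u_{j+1}$ if $k$ is even.*

(ii) *$h^ke=-1$. Also, $h^ku_i=0$ if $i-j$ is even, and $h^ku_i=-2$ if $i-j$ is odd. If $k$ is even, $h^kv_j=-2\zeta_j$.*

(iii) *$h^k(\hat x^l-\hat x^k)\le2\zeta_j$ if $l$ is close to $k$, and $h^k(\hat x^l-\hat x^k)\le-2/\nu$ otherwise.*

(iv) *For $l>k$, both $h^k(x^l-x^k)\le h^k(\hat x^l-\hat x^k)$ and $h^k(x^l-x^k)\le-\delta_{j+1}$.*

**Proof.** Parts (i) and (ii) follow from the table, since $h^ku_i=-1+(-1)^{i+j}$ and $h^kv_j=2c_0$.

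For (iii), the indices $l_t=2(j+1+t)$ and $l_t+1$, with $0\le t\le\nu-1$, represent all residues modulo $2\nu$. By (4.2) and (ii),

$$H_t:=h^k(\hat x^{l_t}-\hat x^{l_0})=2(c_1+\dots+c_t)+\tfrac4\nu\lceil t/2\rceil.$$

The corresponding value at $l_t+1$ is $H_t-2\alpha$ for even $t$ and $H_t$ for odd $t$. In particular, $H_0=0$, and the value at both $l_{\nu-1}$ and $l_{\nu-1}+1$ is $-2c_0$.

If $k$ is odd, the close indices are those with $t=\nu-1$, and they include $k$. Since $H_t$ increases by at least 2 with each $t$, all other values are at least 2 below the value at $k$.

If $k$ is even, then $k=l_0$. The two indices with $t=\nu-1$ are close and have value $2\zeta_j$. The index $l_0+1$ has value $-2\alpha\le-2/\nu$. For $1\le t\le\nu-2$,

$$H_t\le2c_1+\tfrac4\nu\left(\tfrac\nu2-1\right)=-\tfrac2\nu-\tfrac4{\nu^2}+2\zeta_j\le-\tfrac2\nu .$$

For (iv), note that

$$x^l-x^k=\hat x^l-\hat x^k+\sum_{k\le2i<l}\delta_iu_i,$$

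and that $h^ku_i\le0$ for every $i$. This proves the first inequality, and with (iii) it proves the second when $l$ is not close to $k$. If $l>k$ is close to $k$, the sum contains the term $i=j+1$. Then $h^k(x^l-x^k)\le2\zeta_j-2\delta_{j+1}\le-\delta_{j+1}$. □

**Lemma 4.2.** *Suppose that, for $0\le k\le N$, the set $S$ contains $B(x^k)$, the gradient $\nabla f(x^k)$ is a positive multiple of $h^k$, and*

$$f(x)>f(x^k)+\nabla f(x^k)(x-x^k)\qquad\text{for all }x\ne x^k.\tag{4.3}$$

*Then, for every $r\ge1$, RSDCC with $\mu=1$ started at $x^0$ generates $x^1,\dots,x^N$ and makes a move in each of these cycles.*

**Proof** (by induction). Suppose that at iteration $k=2j$ we have $\bar x=x^k$ and $W^k=\{x^k\}$. By Lemma 4.1(i), the subproblem has the unique solution $y^k=x^k+u_j$. In either case of Step 1, the master problem is posed on $[x^k,y^k]$. The point $x^{k+1}$ of (4.1) lies in this segment, and $h^{k+1}u_j=0$. By (4.3) it is the unique solution of the master problem. Since $\alpha+\delta_j>\frac12$, the center moves to $x^{k+1}$.

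The next subproblem has the unique solution $y^{k+1}=x^{k+1}+v_j=x^{k+2}$. Every other column $w$ of the next master problem lies in $[x^k,y^k]$, whichever case of Step 1 applies. By Lemma 4.1(ii), each such column satisfies

$$h^{k+2}(w-x^{k+2})=-h^{k+2}v_j=2\zeta_j>0.$$

Hence $x^{k+2}$ is the unique solution of this master problem, and all other columns have weight zero. They are deleted, and the center moves to $x^{k+2}$. □

The next lemma is a variant of the smooth convex interpolation theorems of Taylor, Hendrickx and Glineur (2017) and Azagra, Le Gruyer and Mudarra (2018). We include the proof because we need (4.3) for an infinite family of points.

**Lemma 4.3.** *Let $L>0$, and let $(x^k,\xi^k,f_k,\sigma_k)$ be a bounded family in $\mathbb R^n\times\mathbb R^n\times\mathbb R\times(0,L]$. Suppose that, for all $k$ and $l$,*

$$E_{kl}:=f_l-f_k-\xi^k(x^l-x^k)\ \ge\ \tfrac2L\|\xi^l-\xi^k\|^2+\sigma_k\|x^l-x^k\|^2.\tag{4.4}$$

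*Then there is a convex function $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient that satisfies $\nabla f(x^k)=\xi^k$ and (4.3) for all $k$. If $\sigma_k\ge2\sigma>0$ for all $k$, then $f$ is $\sigma$-strongly convex.*

**Proof.** Put $z^k=x^k-\xi^k/L$ and

$$\phi_k(z)=f_k-\tfrac1{2L}\|\xi^k\|^2+\xi^k(z-z^k)+\tfrac12\sigma_k\|z-z^k\|^2 .$$

Expanding gives

$$\phi_l(z^l)-\phi_k(z^l)=E_{kl}-\tfrac1{2L}\|\xi^l-\xi^k\|^2-\tfrac12\sigma_k\|z^l-z^k\|^2 .$$

This is nonnegative by (4.4), because $\sigma_k\le L$ and $\frac12\|z^l-z^k\|^2\le\|x^l-x^k\|^2+\|\xi^l-\xi^k\|^2/L^2$. Thus the finite convex function $F=\sup_k\phi_k$ agrees with $\phi_k$ at $z^k$, and $\xi^k$ is a subgradient of $F$ there.

Let $f(x)=\min_z\{F(z)+\frac12L\|x-z\|^2\}$ be the Moreau envelope of $F$. It is convex with $L$-Lipschitz gradient. For $x=x^k$ the minimum is attained at $z^k$, so $f(x^k)=f_k$ and $\nabla f(x^k)=\xi^k$. Since $F\ge\phi_k$, the function $f$ is at least the envelope of $\phi_k$, which is

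$$f_k+\xi^k(x-x^k)+\frac{\sigma_kL}{2(\sigma_k+L)}\|x-x^k\|^2.$$

This proves (4.3). Finally, if $\sigma_k\ge2\sigma$ for all $k$, then $F$ is $2\sigma$-strongly convex. Its envelope then has modulus $2\sigma L/(2\sigma+L)\ge\sigma$. □

**Theorem 4.1.** *For each odd $n\ge5$ there are constants $c,C>0$ with the following property. Let $\mu>0$, $D\ge C\mu$ and $\kappa\ge C(D/\mu)^2$. Then there are a cube $S$ of diameter $D$, a point $x^0\in S$, and a $\sigma$-strongly convex function $f$ with $L$-Lipschitz gradient and $L/\sigma=\kappa$, such that:*

(i) *The minimizer of $f$ is interior to $S$.*

(ii) *For every $r\ge1$, RSDCC started at $x^0$ performs at least $c\sqrt\kappa\,D/\mu$ major cycles and makes at least that many moves.*

**Proof.** By scaling we may take $\mu=1$. Let $T=D/(6\sqrt n)$ and $S=[-3T,3T]^n$. Take all $\delta_j$ equal to a number $\delta\le1/(2\nu^2)$, to be fixed below, and write

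$$t_k=T-\tfrac12k\delta,\qquad x^k=(T-t_k)e+w^k.$$

Since $x^{k+2\nu}=x^k+\nu\delta e$, both $w^k$ and $h^k$ have period $2\nu$. There is a number $\Gamma\ge1$, depending only on $n$, that bounds $\|e\|$, $\|w^k\|$ and $\|h^k\|$. Set

$$\delta=288\Gamma^2/\sqrt\kappa,\qquad N=\lfloor T/\delta\rfloor.$$

If $C$ is large enough, then $T\ge\max\{\Gamma^2,2\nu^2\}$ and $T\delta\le1$, so this $\delta$ is admissible. For $0\le k\le N$ we have $\frac12T\le t_k\le T$ and $B(x^k)\subset S$.

Let $\chi_{kl}$ be 0 if $l\equiv k$ modulo $2\nu$, and 1 otherwise. We first show that

$$\beta_{kl}:=t_l-t_k-h^k(x^l-x^k)\ \ge\ \tfrac14\delta\chi_{kl}.\tag{4.5}$$

Because $h^ke=-1$, we have $\beta_{kl}=-h^k(w^l-w^k)$. This depends only on the residues of $k$ and $l$, and it vanishes when they agree. For the other close pairs take $k\ge2$. Lemma 4.1(ii) gives $\beta_{k,k-1}=\frac12\delta$ for odd $k$, and it gives $\beta_{k,k-1}=\frac14\delta$ and $\beta_{k,k-2}=\frac34\delta$ for even $k$. If $l$ is not close to $k$, take $k<l<k+2\nu$. Lemma 4.1(iii) and (iv) then give $\beta_{kl}\ge2/\nu-\nu\delta\ge\frac14\delta$. This proves (4.5).

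We apply Lemma 4.3 to the data

$$\xi^k=t_kh^k,\qquad f_k=\tfrac12t_k^2\qquad(0\le k\le N),$$

together with one more point $x^*=2Te$, at which $\xi^*=0$ and $f_*=0$. For $0\le k,l\le N$, inequality (4.5) gives

$$E_{kl}=\tfrac12(t_l-t_k)^2+t_k\beta_{kl}\ \ge\ \tfrac18\left[(t_l-t_k)^2+T\delta\chi_{kl}\right].$$

By periodicity,

$$\|x^l-x^k\|\le\Gamma|t_l-t_k|+2\Gamma\chi_{kl},\qquad\|\xi^l-\xi^k\|\le\Gamma|t_l-t_k|+2\Gamma T\chi_{kl}.$$

Since $T\delta\le1\le T/\delta$, it follows that

$$\|x^l-x^k\|^2\le\frac{72\Gamma^2}{T\delta}E_{kl},\qquad\|\xi^l-\xi^k\|^2\le\frac{72\Gamma^2T}{\delta}E_{kl}.\tag{4.6}$$

Now consider the additional point. We have $h^k(x^*-x^k)=-(T+t_k)-h^kw^k\le-t_k$. Hence $E_{k*}$ and $E_{*k}$ are both at least $\frac12t_k^2\ge\frac18T^2$. Since $\|x^*-x^k\|\le3\Gamma T$ and $\|\xi^k\|\le\Gamma T$, the inequalities (4.6) hold for these pairs too.

By (4.6), condition (4.4) is satisfied with

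$$L=\frac{288\Gamma^2T}{\delta},\qquad\sigma_k=2\sigma,\qquad\sigma=\frac{T\delta}{288\Gamma^2},$$

and $L/\sigma=\kappa$. The function given by Lemma 4.3 is minimized at $x^*$, which is interior to $S$. By Lemma 4.2, RSDCC performs at least $N$ cycles, with a move in each of the first $N$. Finally,

$$N\ge\frac{T}{2\delta}=\frac{\sqrt\kappa\,D}{3456\,\Gamma^2\sqrt n}.\qquad□$$

**Corollary 4.1.** *Fix an odd $n\ge5$, $m\ge2n$ and $r\ge n+1$. Let $D/\mu\ge C$ and $\kappa\ge C(D/\mu)^2$, where $C\ge1$ is as in Theorem 4.1. Among problems with at most $m$ constraints that satisfy Assumption 3.1 and $f(x^0)-f^*\le LD^2$, the largest number of major cycles of RSDCC is*

$$\Theta\left(\sqrt\kappa\,D/\mu\right),$$

*with constants depending only on $n$ and $m$.*

**Proof.** For these problems, $k_0\le\lceil4\rho\ln(1+\rho)\rceil\le5\rho^2\le5\sqrt\kappa\,\rho$, and Theorem 3.1 gives the upper bound. The problem of Theorem 4.1 belongs to the class, since its gradient vanishes at a point of $S$. □

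Theorems 3.2 and 4.1 also determine the worst-case number of moves in this class, up to a logarithmic factor, for every $r\ge1$. We turn next to the uniqueness assumption.

**Theorem 4.2.** *For each odd $n\ge5$ there are a cube $S$, a point $x^0\in S$, and a convex function $f$ with Lipschitz gradient such that, for every $r\ge1$, RSDCC with $\mu=1$ started at $x^0$ never terminates. The center moves in every cycle, and the iterates do not converge.*

**Proof.** Take $\delta_j=2^{-j}/(2\nu^2)$. The sequence (4.1) is then bounded. Let $S$ be a cube containing every $B(x^k)$, and let $\Gamma\ge1$ bound all $\|h^k\|$ and all $\|x^l-x^k\|$. For $k\in\{2j+1,2j+2\}$ put $\varepsilon_k=\delta_{j+1}$. Choose positive numbers $\gamma_k$ recursively so that

$$\gamma_k\le\frac{\varepsilon_k}{64\Gamma^2},\qquad\gamma_{k+1}\le\frac{\gamma_k\varepsilon_k}{8\Gamma^2}.$$

Both $\gamma_k$ and $\gamma_k\varepsilon_k$ are decreasing. Set

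$$L=1,\qquad\xi^k=\gamma_kh^k,\qquad f_k=\tfrac12\gamma_k\varepsilon_k,\qquad\sigma_k=\frac{\gamma_k\varepsilon_k}{8\Gamma^2}.$$

For $l>k$, Lemma 4.1(iv) gives $E_{kl}\ge\frac12\gamma_k\varepsilon_k$. For $l<k$,

$$E_{kl}\ge\tfrac12\gamma_l\varepsilon_l-2\Gamma^2\gamma_k\ge\tfrac14\gamma_l\varepsilon_l.$$

Thus $E_{kl}\ge\frac14\gamma_i\varepsilon_i$ for $l\ne k$, where $i=\min\{k,l\}$. On the other hand,

$$2\|\xi^l-\xi^k\|^2\le8\Gamma^2\gamma_i^2\le\tfrac18\gamma_i\varepsilon_i,\qquad\sigma_k\|x^l-x^k\|^2\le\tfrac18\gamma_i\varepsilon_i .$$

Hence (4.4) holds. Lemma 4.3 supplies $f$, and Lemma 4.2 applies for every $N$. Consecutive iterates are more than $\frac12$ apart, so the sequence does not converge. □

In this example $\nabla f(x^k)\to0$, so every accumulation point is optimal, as the global convergence theorem of Ventura and Hearn requires. RSD with $r\ge n+1$ solves the same problem finitely.

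Three features of the two examples deserve mention. First, every subproblem and master problem along the helix has a unique solution, so ties play no part. Second, the run is unchanged if the threshold $\frac12\mu$ in Step 3 is replaced by $\theta\mu$ with $0\le\theta\le1-2/(n-1)$. No threshold $\theta<1$ therefore removes the difficulty in all dimensions. Third, the examples extend to even $n\ge6$ by adding a variable that two inequalities fix at zero.

## 5. A bound independent of the objective

On the helix, each move satisfies the test of Step 3, although the next turn returns almost to the same point. The remedy is to move the box only when the center is far from all the remaining candidates for a solution. The following rule maintains a polytope $K$, initially $S$, that contains the solution set. It uses projection onto accumulated cuts, as level methods do (Lemaréchal, Nemirovskii and Nesterov, 1995).

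*Step 3′.* If $\|x^{k+1}-\bar x\|_\infty>\frac12\mu$, compute the Euclidean projection $p$ of $\bar x$ onto

$$K'=K\cap\{w:\nabla f(x^{k+1})(w-x^{k+1})\le0\}.$$

If also $\|p-\bar x\|_\infty>\frac12\mu$, set $\bar x=p$ and $K=K'$. In all cases, increase $k$ by 1 and return to Step 1.

Steps 1 and 2 are unchanged, and the cuts do not enter the subproblem. The current iterate may now lie outside the box. We count the moves by the argument used for Euclidean balls by Gruntkowska, Li, Rane and Richtárik (2025) and Richtárik and Li (2026). It relies on the following result.

**Lemma 5.1.** *There is a constant $C_n$ with the following property. If $p^0,\dots,p^M\in\mathbb R^n$ satisfy $\|p^j-p^l\|\le\|p^i-p^l\|$ whenever $i\le j\le l$, then*

$$\sum_{i=1}^M\|p^i-p^{i-1}\|\le C_n\,\mathrm{diam}\{p^0,\dots,p^M\}.$$

**Proof.** This is the length bound for self-contracted curves of Daniilidis, David, Durand-Cartagena and Lemenant (2015), applied to a piecewise constant curve. See also Ohta (2017, Theorem 2.8). □

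**Theorem 5.1.** *Suppose only that Assumption 2.1 holds, and let $d_0$ be the distance from $x^0$ to the solution set. For every $r\ge1$, RSDCC with Step 3′ makes at most*

$$\bar M=\min\left\{4d_0^2/\mu^2,\ 4C_nd_0/\mu\right\}$$

*moves. If $r\ge n+1$, it stops at a solution after at most $P(\bar M+1)$ major cycles.*

**Proof.** A pseudoconvex function is quasiconvex, so every solution satisfies every cut. Hence $K'$ is nonempty and Step 3′ is well defined. After that step, (2.2) holds at the new iterate with $w=x^{k+1}$ or with $w=p$. Lemmas 2.1 and 2.2 therefore remain valid.

Let $p^0=x^0,p^1,\dots,p^M$ be successive centers, and let $K_1\supseteq\dots\supseteq K_M$ be the corresponding polytopes. Since $p^i$ is the projection of $p^{i-1}$ onto $K_i$,

$$\|p^i-w\|^2\le\|p^{i-1}-w\|^2-\|p^i-p^{i-1}\|^2\qquad\text{for }w\in K_i.\tag{5.1}$$

Every move has length greater than $\frac12\mu$. Taking for $w$ a solution nearest to $x^0$ gives $M\le4d_0^2/\mu^2$, and it shows that the centers lie in a ball of radius $d_0$. Taking $w=p^l$ with $l\ge i$ verifies the hypothesis of Lemma 5.1. That lemma gives $\frac12M\mu\le2C_nd_0$. Finally, if $r\ge n+1$, each of the at most $\bar M+1$ phases has at most $P$ cycles. □

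For fixed $n$ and $m$, the modified algorithm thus needs $O(1+D/\mu)$ cycles for any pseudoconvex objective, whether or not the solution is unique. The factor $\sqrt\kappa$ in Corollary 4.1 is due to the rule that moves the center.

We have not tried to reduce the combinatorial constant $P$, and our upper bounds do not cover nonlinear constraints. The exact worst case for the original rule remains open when $n\le4$, when $\kappa$ is smaller than $(D/\mu)^2$, and when the objective is quadratic.
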